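# The Minimal Number of Variables for Nonexploding State Bounds under a Given Sign Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many time-varying quantities a state bounding method must propagate if its bounds are not to explode. The methods considered maintain a forward invariant enclosure within a fixed semialgebraic family of sets, and they may use natural bounds and unlimited computation. They must succeed, on small parameter boxes, for every uniformly exponentially stable, time-dependent model whose Jacobian has a given off-diagonal sign pattern. For a strongly connected pattern with $n$ states, the least number of variables is $2n$ if the pattern is quasimonotone up to sign changes. Otherwise it is $3n-1$ for a negative feedback ring, $n(n+3)/2-1$ for a competitive pattern, and $n(n+3)/2$ in every other case. These numbers add over strongly connected components. Below the threshold, branch-and-bound based on such enclosures can require a number of nodes exponential in the time horizon. At the threshold, polynomially many nodes suffice when the number of decision variables is fixed. A coordinate-free version is proved under a Lie algebra rank condition.

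**Key words:** Dynamic optimization, state bounds, wrapping effect, nonquasimonotone differential equations

## 1. Introduction

Deterministic global optimization with embedded ordinary differential equations (ODEs) requires an enclosure of the states at each branch-and-bound node. The classical enclosure is a box whose $2n$ faces move according to differential inequalities (Walter, 1970). This works well for quasimonotone systems. For other systems, the box can grow exponentially while the solutions approach one another, a form of the wrapping effect of Moore (1966). Two kinds of remedy have been developed.

The first retains a small bounding system and supplies it with more information. Singer and Barton (2006) combine differential inequalities with natural bounds on the states and with affine relaxations in the parameters. They identify the linear size of the bounding system as an advantage of their algorithm, and tighter state bounds as a requirement for solving large problems. Scott and Barton (2013) exploit solution invariants, Harwood and Barton (2016) propagate polyhedra with prescribed normals, and Shen and Scott (2017) create invariants by adding redundant states.

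The second remedy propagates a full matrix, as in the ellipsoidal method of Neumaier (1993) and the zonotope method of Kühn (1998). Houska et al. (2015) give conditions under which set-valued integrators remain stable for all time near an asymptotically stable equilibrium or periodic orbit. Full-matrix representations carry on the order of $n^2$ numbers. The question is whether this cost is necessary, or whether a sufficiently ingenious method of the first kind could avoid explosion in general.

The closest impossibility result known to us concerns Lyapunov functions. Mason et al. (2023) show that piecewise polynomial functions of bounded complexity cannot serve as common Lyapunov functions for all stable switched systems. Those certificates do not vary with time. An enclosure does vary, so finitely many variables can suffice, and the problem is to count them.

In this paper, we obtain the exact count for every sign pattern (Theorem 7.1). For a strongly connected pattern, it is
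$$\nu(n,k)=(k+1)n-\tfrac12k(k-1), \tag{1}$$
where $k$ is the least order in which the compounds of the transition matrices preserve a convex cone. Quasimonotonicity is the case $k=1$, and $\nu(n,n)$ is the size of an ellipsoid. Thus $2n$ variables suffice only under quasimonotonicity, and ellipsoids have optimal size outside three exceptional families. The lower bound (Theorem 5.4) permits nonconvex sets, constants tuned to the model, and enclosures chosen with knowledge of the future. The matching construction (Theorem 4.1) interpolates between boxes and ellipsoids and applies to nonlinear models.

Several ingredients come from elsewhere. Positivity of compounds is studied by Weiss and Margaliot (2021), who determine the sign patterns that preserve the standard orthant. Section 3 gives self-contained versions of facts from the theory of the flag type of a semigroup (San Martin and Tonelli, 1995), whose connection with cones in exterior powers is established by Castelani et al. (2021). The averaging of eigenvalues in that section is also related to an argument of Bonatti et al. (2003). The splicing of histories in Section 5 follows the idea of fooling sets in communication complexity (Kushilevitz and Nisan, 1997).

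## 2. Problem Formulation

Vectors carry the Euclidean norm and matrices the induced norm. Throughout, the number of parameters $n_p\ge1$ is fixed. So is a compact convex set $\bar X\subset\mathbb R^n$ with nonempty interior, which represents the natural bounds.

A *class* is a convex cone $\mathcal A$ of real $n\times n$ matrices that contains $I$ and $-I$. The principal example is a *sign pattern*: the diagonal is free, and each off-diagonal entry is prescribed to be zero, nonnegative, nonpositive, or free.

**DEFINITION 2.1.** A *model in* $\mathcal A$ is a system
$$\dot x=f(t,x,p),\qquad x(0)=x_0(p),\qquad p\in P_0,$$
where $P_0\subset\mathbb R^{n_p}$ is a compact box, $f$ is measurable in $t$, and the solutions $x(t,p)$ remain in $\bar X$ for all $t\ge0$. For some $L\ge1$, the following must hold on $[0,\infty)\times\bar X\times P_0$:

- $|f|\le L$, and $f$ and $x_0$ are $L$-Lipschitz in $p$;
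- $\partial f/\partial x$ belongs to $\mathcal A$, has norm at most $L$, and is $L$-Lipschitz in $x$.

The model is *stable* if $L$ can be chosen so that, for every $p$, the transition matrix of the linearization along $x(\cdot,p)$ satisfies
$$\|\Phi(t,s)\|\le Le^{-(t-s)},\qquad t\ge s\ge0.$$

Any other positive decay rate reduces to this one by a change of the time unit.

**DEFINITION 2.2.** An *enclosure* on a box $P\subset P_0$ consists of sets $\mathcal X(t)\subset\mathbb R^n\times\mathbb R^{n_p}$, $t\ge0$, such that for every $p\in P$:

1. $(x_0(p),p)\in\mathcal X(0)$;
2. if $x(\cdot)$ solves $\dot x=f(t,x,p)$ within $\bar X$ on $[s,t]$ and $(x(s),p)\in\mathcal X(s)$, then $(x(t),p)\in\mathcal X(t)$.

Its *width* at time $t$ is the diameter of $\{x\in\bar X:(x,p)\in\mathcal X(t)\text{ for some }p\in P\}$.

The second condition says that the current set is all that the method remembers about the solutions. Bounds justified by differential inequalities have this property because their justification applies from any starting time.

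**DEFINITION 2.3.** A *format with $N$ variables* is a family of sets $\mathcal F(a,z)\subset\mathbb R^n\times\mathbb R^{n_p}$, indexed by $a\in\mathbb R^{n_a}$ and $z\in\mathbb R^N$, such that the relation $(x,p)\in\mathcal F(a,z)$ is semialgebraic. An enclosure is *in this format* if $\mathcal X(t)=\mathcal F(a,z(t))$ for a constant $a$ and an arbitrary function $z(\cdot)$.

Boxes, ellipsoids, polytopes and zonotopes of fixed size, and Taylor models of fixed degree are formats. The constants $a$ may depend on the model and on $P$, and they are not counted. They can describe a coordinate change, facet normals, or the coefficients of redundant states.

**PROBLEM 2.4.** Call a format *nonexploding on* $\mathcal A$ if, for every stable model in $\mathcal A$ and every $w>0$, each sufficiently small box has an enclosure in that format whose width never exceeds $w$. Find the least number of variables of a nonexploding format.

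To describe the answer, let $S=S(\mathcal A)$ be the semigroup of finite products of matrices $e^A$ with $A\in\mathcal A$. Write $h^{(k)}$ for the action of a matrix $h$ on $\Lambda^k\mathbb R^n$, whose entries are the $k\times k$ minors of $h$. A cone is *proper* if it is closed, convex and pointed and has nonempty interior.

**DEFINITION 2.5.** The *order* of $\mathcal A$ is the least $k\ge1$ such that a proper cone in $\Lambda^k\mathbb R^n$ is invariant under $h^{(k)}$ for all $h\in S$. The class is *full* if it generates the Lie algebra of all $n\times n$ matrices. It is *regular* if, in some basis,

- its members are block lower triangular, with diagonal blocks of sizes $n_1,\dots,n_m$;
- each diagonal block of a member, padded with zeros, is again a member;
- the class $\mathcal A_i$ of the $i$th diagonal blocks is full for each $i$.

For a regular class, let $k_i$ be the order of $\mathcal A_i$, and put
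$$N^*(\mathcal A)=\sum_{i=1}^m\nu(n_i,k_i).$$

The order is at most $n$ because determinants on $S$ are positive. Section 7 shows that every sign pattern is regular. An invertible affine change of the states preserves the notions above, up to constant factors in $L$ and in widths. We use such changes freely.

## 3. Structure of the Transition Matrices

In this section, $\mathcal A$ is full. A semigroup generated by the forward flows of matrices that generate the full matrix Lie algebra has nonempty interior (Jurdjevic and Sussmann, 1972). Denote the interior of $S$ by $S^\circ$. The semigroup $S$ is path connected and contains the positive scalar matrices. A product of members of $S$ lies in $S^\circ$ whenever one factor does.

**LEMMA 3.1.** *If $h\in S^\circ$ has eigenvalues $\lambda_1,\dots,\lambda_n$, then, for some integer $j\ge1$, $S^\circ$ contains a diagonalizable matrix with eigenvalues $|\lambda_1|^j,\dots,|\lambda_n|^j$.*

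*Proof.* Take a real Schur form of $h$ with equal real eigenvalues adjacent. Pair these into $2\times2$ diagonal blocks until the remaining $1\times1$ blocks are distinct. Each $2\times2$ block has a conjugate pair of eigenvalues or a double real eigenvalue. An arbitrarily small perturbation that preserves its determinant gives it nonreal eigenvalues whose arguments are rational multiples of $\pi$. Choose different arguments for different blocks. The perturbed matrix lies in $S^\circ$ and has distinct eigenvalues with the original moduli. A suitable power has positive eigenvalues. □

By this lemma and a further perturbation, we may choose a basis in which
$$d=\operatorname{diag}(e^{\alpha_1},\dots,e^{\alpha_n})\in S^\circ,\qquad\alpha_1>\dots>\alpha_n.$$
Then $ud$ and $du$ lie in $S$ for all $u$ near $I$. Given $k$, let $h_{11}$ denote the leading $k\times k$ block of $h$. The next lemma shows that an invariant cone allows this block to control the whole matrix.

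**LEMMA 3.2.**

*(a) Suppose that a proper cone $\mathcal C\subset\Lambda^k\mathbb R^n$ is invariant under $S$. There is a constant $\kappa$ such that, for every invertible $h$ with $h^{(k)}\mathcal C\subset\mathcal C$, the block $h_{11}$ is invertible and $\|h\|\le\kappa\|h_{11}\|$.*

*(b) If no such cone exists, then $\det h_{11}=0$ for some $h\in S$.*

*Proof.* Let $\omega=e_1\wedge\dots\wedge e_k$, so that $\det h_{11}=\langle\omega,h^{(k)}\omega\rangle$. Put
$$u_Y=\begin{pmatrix}I_k&0\\Y&I\end{pmatrix}.$$
Up to sign, the coordinates of $u_Y^{(k)}\omega$ are the minors of $Y$, including the empty minor $1$. These polynomials are linearly independent and affine in each entry. Fix a small $\eta>0$, and let $\mathcal V$ be the set of vectors $u_Y^{(k)}\omega$ for which all entries of $Y$ are $\pm\eta$. Then $\mathcal V$ spans $\Lambda^k\mathbb R^n$ and has mean $\omega$. Hence every convex cone containing $\mathcal V$ contains $\omega$ in its interior.

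(a) Normalized powers of $d^{(k)}$ converge to the projection $x\mapsto\langle\omega,x\rangle\omega$, which therefore preserves $\mathcal C$. After replacing $\mathcal C$ by $-\mathcal C$ if necessary, $\omega$ belongs both to $\mathcal C$ and to its dual cone $\mathcal C^*$. Invariance under $u_Yd$ and $du_Y^T$ gives $\mathcal V\subset\mathcal C\cap\mathcal C^*$. Thus $\omega$ is interior to both cones.

A nonzero linear map $H$ preserving $\mathcal C$ cannot annihilate an interior point, so $\langle\omega,H\omega\rangle>0$. By compactness, $\|H\|\le\kappa\langle\omega,H\omega\rangle$ for all such maps. For $H=h^{(k)}$, in terms of singular values,
$$\sigma_1(h)\cdots\sigma_k(h)\le\kappa\det h_{11}\le\kappa\|h_{11}\|\,\sigma_2(h)\cdots\sigma_k(h).$$
This proves (a).

(b) If $\det h_{11}$ never vanishes on $S$, it is positive by connectedness. The closed convex cone generated by $\{h^{(k)}\omega:h\in S\}$ is invariant. It contains $\mathcal V$, so it has interior. Positivity of the leading minor of $du_Y^Th$ shows that its dual also contains $\mathcal V$, so it is pointed. This contradicts the hypothesis. □

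The absence of cones in lower orders has the following consequence.

**THEOREM 3.3.** *Let $\mathcal A$ be full and of order $k$. In a suitable basis, $S^\circ$ contains a matrix $\operatorname{diag}(I_k,B)$, where $B$ is diagonal with entries in $(0,1)$. The block $B$ is absent if $k=n$.*

*Proof.* For a permutation $\pi$, let $F_\pi$ be the complete flag spanned successively by $e_{\pi(1)},\dots,e_{\pi(n)}$, and let $F=F_{\mathrm{id}}$. Column echelon form shows that the iterates of any flag under $d$ converge to some $F_\pi$, and that the limit is $F$ for a dense set of flags.

For any flag $F'$, the set $S^\circ F'$ is open and invariant under $S$. Moreover,
$$F_\pi\in\overline{S^\circ F'}\quad\Longrightarrow\quad F_\pi\in S^\circ F'. \tag{2}$$
Indeed, if $F''$ is near $F_\pi$, then so is $dF''$, and $udF''=F_\pi$ for some $u$ near $I$. In particular, every flag is carried to $F$ by some member of $S$.

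*Step 1. If $i<k$, then $O=S^\circ F$ contains every flag that differs from $F$ only in its $i$th subspace.*

By Lemma 3.2(b), some $h\in S$ has a vanishing leading minor of order $i$. The same holds for $d^jh$. The limit $F_\pi$ of $d^jhF$ therefore satisfies $\pi(\{1,\dots,i\})\ne\{1,\dots,i\}$, and it lies in $O$ by (2).

Suppose that $F_\pi\in O$, $r<s$, and $\pi(r)>\pi(s)$. Replace $e_{\pi(r)}$ by $e_{\pi(r)}+te_{\pi(s)}$. The resulting flag lies in $O$ for small $|t|$. Applying $d$ multiplies $t$ by a constant greater than one, so it lies in $O$ for every real $t$. Letting $t\to\infty$ and using (2), we may exchange $\pi(r)$ and $\pi(s)$ without leaving $O$.

As long as $J=\pi(\{1,\dots,i\})$ differs from $\{1,\dots,i\}$, it contains some $l>1$ with $l-1\notin J$. Exchanging $l$ and $l-1$ lowers the sum of $J$ by one. We can therefore reach $J=\{1,\dots,i-1,i+1\}$. Sorting the first $i$ entries and the remaining entries then makes $\pi$ the transposition $(i,i+1)$. The preceding paragraph, with $r=i$ and $s=i+1$, now supplies all the required flags.

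*Step 2. Averaging the eigenvalues.*

Define
$$\Gamma=\{(\ln|h_{1,1}|,\dots,\ln|h_{n,n}|):h\in S^\circ\text{ is upper triangular}\},$$
where $h_{l,l}$ denotes a diagonal entry. This set is open, is closed under addition, and contains $\alpha=(\alpha_1,\dots,\alpha_n)$. Let $\Sigma$ be the closed convex cone that it generates.

Fix $i<k$, and let $h$ represent a vector $c\in\Gamma$ with $c_i\ne c_{i+1}$. Then $h$ fixes a second flag $F'$ that differs from $F$ only in its $i$th subspace. Along $F'$, the $i$th and $(i+1)$st eigenvalues occur in the opposite order. Choose $s_1,s_2\in S$ with $s_1F=F'$ and $s_2F'=F$. The matrix
$$s_2h^js_1=(s_2s_1)(s_1^{-1}hs_1)^j\in S^\circ$$
is upper triangular. It represents a constant vector plus $jc'$, where $c'$ is $c$ with entries $i$ and $i+1$ exchanged. Hence $c'\in\Sigma$. Such $c$ are dense in $\Gamma$, so $\Sigma$ is invariant under all permutations of the first $k$ coordinates.

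Let $\bar\alpha$ be the average of $\alpha$ over these permutations. It is interior to $\Sigma$ and is therefore a finite positive combination of members of $\Gamma$. Since $\Gamma$ is open, slightly rescaling those members makes the coefficients rational. Thus a positive integer multiple of $\bar\alpha$ lies in $\Gamma$. The corresponding matrix has exactly $k$ eigenvalues of largest modulus. Lemma 3.1 and multiplication by a positive scalar complete the proof. □

## 4. Construction of Nonexploding Bounds

Consider first a full class of order $k$, with invariant cone $\mathcal C$, in the basis of Lemma 3.2. Let $\hat S$ be the semigroup of invertible matrices $h$ such that $h^{(k)}\mathcal C\subset\mathcal C$. It contains every forward transition matrix of a bounded measurable $A(t)\in\mathcal A$, since these matrices are limits of members of $S$. For an $n\times k$ matrix $V$, define
$$\Omega(V)=\{x:|hx|\le\|hV\|\text{ for all }h\in\hat S\}.$$
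This set is convex and symmetric, and it depends on $V$ only through $VV^T$. For $c>0$ and $h\in\hat S$,
$$\Omega(cV)=c\,\Omega(V),\qquad h\,\Omega(V)\subset\Omega(hV). \tag{3}$$
Let $E$ consist of the first $k$ columns of $I$. Taking $h=I$, and using Lemma 3.2(a), gives respectively
$$\Omega(V)\subset\{|x|\le\|V\|\},\qquad\{|x|\le1/\kappa\}\subset\Omega(E). \tag{4}$$

Split $V$ into its upper $k\times k$ block $V'$ and its lower block $V''$. If $V'$ is invertible, then $VV^T$ is determined by
$$Z=V''(V')^{-1},\qquad Q=V'(V')^T.$$
These matrices have $k(n-k)+k(k+1)/2=\nu(n,k)-n$ independent entries.

For a regular class, we apply this construction to each block and use the sets
$$\big(y+\Omega_1(V_1)\times\dots\times\Omega_m(V_m)\big)\times\mathbb R^{n_p}. \tag{5}$$
They are described by the $N^*(\mathcal A)$ variables $y,Z_i,Q_i$. If the cones are semialgebraic, the Tarski–Seidenberg theorem shows that (5) is a format.

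**THEOREM 4.1.** *Let $\mathcal A$ be regular. For every stable model in $\mathcal A$, there are $C,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, every box $P\subset P_0$ of diameter at most $\delta$ has an enclosure of the form (5) whose width is at most $C\delta$ for all $t\ge0$. Its variables solve $N^*(\mathcal A)$ ODEs that are restarted at equally spaced times.*

*Proof.* Choose $\kappa\ge2$ valid for all blocks, and set
$$\tau=2\ln(\kappa L),\qquad\beta=2\kappa Le^{L\tau}(2+2mL),\qquad\delta_0=\frac1{4mL^2\beta^{2m}},\qquad\rho_i=\beta^i\delta.$$
Fix $p^*\in P$. Let $y(t)=x(t,p^*)$, let $A(t)$ be the Jacobian along $y$, and let $\Phi_i$ be the transition matrix of its $i$th diagonal block $A_i(t)$. With $t_j=j\tau$, define
$$V_i(t)=\rho_ie^{(t-t_j)/2}\Phi_i(t,t_j)E_i,\qquad t_j\le t<t_{j+1}.$$
Since $\Phi_i$ is a diagonal block of $\Phi$, stability gives
$$\|V_i(t)\|\le L\rho_i,\qquad\|V_i(t_{j+1}^-)\|\le\rho_i/\kappa. \tag{6}$$
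By (4), the first inequality bounds the width by $2\sqrt m\,L\beta^m\delta$. The second shows that each restart enlarges the set. The initial states are enclosed because $L\delta\le\rho_i/\kappa$.

It remains to prove invariance between restarts. Let $x(\cdot)$ be a solution within $\bar X$ for some $p\in P$, and put $\Delta=x-y$. Suppose that $\Delta_i(s)\in\Omega_i(V_i(s))$ for all $i$, where $t_j\le s<t_{j+1}$. Taylor's theorem gives
$$\dot\Delta_i=A_i\Delta_i+r_i,\qquad|r_i|\le L\Big(\delta+|\Delta|^2+\sum_{l<i}|\Delta_l|\Big).$$
As long as $|\Delta_l|\le2L\rho_l$ for all $l$, we have $|\Delta|^2\le\delta$, and hence
$$|r_i|\le L(2+2mL)\beta^{i-1}\delta=\frac{\rho_ie^{-L\tau}}{2\kappa}.$$
Variation of constants yields
$$\Delta_i(t)=\Phi_i(t,s)\Delta_i(s)+\Phi_i(t,t_j)\int_s^t\Phi_i(\sigma,t_j)^{-1}r_i(\sigma)\,d\sigma.$$
The integral has norm at most $\rho_i(t-s)/(2\kappa)$. By (3), (4) and convexity,
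$$\Delta_i(t)\in\rho_i\Big(e^{(s-t_j)/2}+\frac{t-s}2\Big)\Omega_i\big(\Phi_i(t,t_j)E_i\big)\subset\Omega_i(V_i(t)).$$
In particular, $|\Delta_i(t)|\le L\rho_i$. By continuity, the provisional bound $2L\rho_i$ is never reached, and invariance follows.

Finally, the upper block of $V_i(t)$ is invertible by Lemma 3.2(a). Partition $A_i$ after its first $k_i$ rows and columns, and suppress the index $i$. Differentiation gives
$$\begin{aligned}\dot Z&=A_{21}+A_{22}Z-Z(A_{11}+A_{12}Z),\\ \dot Q&=(A_{11}+A_{12}Z)Q+Q(A_{11}+A_{12}Z)^T+Q,\end{aligned} \tag{7}$$
with $Z(t_j)=0$ and $Q(t_j)=\rho^2I$. Together with $\dot y=f(t,y,p^*)$, these are the required equations. □

*Remark 4.2.* Stability enters only through (6), which can be checked during the integration. For $k=n$, the set $\Omega(V)$ is the ellipsoid $\{Vx:|x|\le1\}$, and (7) is a form of the usual ellipsoidal method. Applied to the nonnegative orthant and a positive vector $V$, the definition of $\Omega$ gives the box $[-V,V]$.

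## 5. Exploding Bounds Below the Threshold

We construct a model that repeatedly deforms the state space and then undoes the deformation. A format with too few variables must use a set that is compatible with two different deformations. The enclosure must then also contain the result of applying one deformation and undoing the other, and this spliced motion is unstable.

The first lemma produces the two deformations. Its uniformity in the auxiliary vector $\chi$ is essential.

**LEMMA 5.1.** *Let $\mathbb B$ be a closed Euclidean ball of dimension greater than $N$. Consider a semialgebraic relation among $\chi\in\mathbb R^{n_\chi}$, $z\in\mathbb R^N$ and $\zeta\in\mathbb B$, read as "$z$ serves $\zeta$ for $\chi$". There is an $\varepsilon>0$ such that, for every $\chi$, if the served points are $\varepsilon$-dense in $\mathbb B$, then one $z$ serves two points at distance greater than $\varepsilon$.*

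*Proof.* We use quantifier elimination, semialgebraic choice, and the fact that semialgebraic maps do not increase dimension (van den Dries, 1998). Whenever $z$ serves some point for $\chi$, choose such a point $\psi(\chi,z)$ semialgebraically. The image $W_\chi$ of $\psi(\chi,\cdot)$ has empty interior.

The family $W_\chi$ is described by the signs of finitely many polynomials in $(\chi,\zeta)$. For fixed $\chi$, let $\phi_\chi$ be the product of those that do not vanish identically in $\zeta$. Off the zero set of $\phi_\chi$, all signs are locally constant. Hence $\phi_\chi$ vanishes on $W_\chi$. It is a nonzero polynomial whose degree is bounded independently of $\chi$.

If the assertion failed along a sequence $\varepsilon_j\to0$, there would be $\chi_j$ with $W_{\chi_j}$ being $2\varepsilon_j$-dense in $\mathbb B$. After normalization, a subsequence of $\phi_{\chi_j}$ would converge to a nonzero polynomial that vanishes on $\mathbb B$, which is impossible. □

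We next define the deformations. Let $\xi=(U,Y)$, where $U$ is symmetric of size $k\times k$ and $Y$ has size $(n-k)\times k$. Put
$$W(Y)=\exp\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix},\qquad T(\xi)=W(Y)\operatorname{diag}(e^U,I).$$
Let $M(\xi,\xi')$ be the leading $k\times k$ block of $T(\xi)^{-1}T(\xi')$.

**LEMMA 5.2.** *If $\xi\ne\xi'$, then $M(\xi,\xi')$ or $M(\xi',\xi)$ has spectral radius greater than one.*

*Proof.* The matrix $b=W(Y)^{-1}W(Y')$ preserves the quadratic form $\operatorname{diag}(I_k,-I)$. Consequently, $(b^{-1})_{11}=b_{11}^T$ and $b_{11}^Tb_{11}=I+b_{21}^Tb_{21}$. Since $M(\xi,\xi')=e^{-U}b_{11}e^{U'}$,
$$\det M(\xi,\xi')\,\det M(\xi',\xi)=\det(I+b_{21}^Tb_{21}).$$
Suppose that both spectral radii are at most one. Then $b_{21}=0$, so $b$ is block diagonal and orthogonal. Uniqueness of the polar decomposition of $W(Y')=W(Y)b$ gives $Y=Y'$. The two matrices are now $e^{-U}e^{U'}$ and its inverse. Both are similar to positive definite matrices, so both equal $I$. Thus $U=U'$, a contradiction. □

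Different splices may expand different directions. The following lemma shows that their effects nevertheless accumulate.

**LEMMA 5.3.** *Let $\mathcal M$ be a compact set of matrices $\operatorname{diag}(M,0)$, where $M$ is $k\times k$ with spectral radius greater than one. There are $\theta_0,c_0>0$ and $\mu>1$ with the following property. Let $H_1,\dots,H_j$ lie within $\theta_0$ of $\mathcal M$, and let $g_0=\operatorname{diag}(I_k,B_0)$ with $\|B_0\|\le1$. Then some product $G_j\cdots G_1$ with $G_i\in\{H_i,g_0\}$ has norm at least $c_0\mu^j$.*

*Proof.* For $M_0\in\mathcal M$, let $E^+$ and $E^-$ be the spectral subspaces for the eigenvalues of modulus greater than one and at most one. Choose adapted norms and $\lambda_+>\lambda_->1$ so that $M_0$ expands $E^+$ by at least $\lambda_+$ and has norm at most $\lambda_-$ on $E^-$. Every matrix in a sufficiently small open ball about $M_0$ preserves the cone $|x^-|\le|x^+|$ and, on that cone, multiplies $|x^+|$ by at least $\lambda_-$.

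Take this ball in the Euclidean operator norm. Left multiplication by $g_0$ maps it into itself, since $g_0M_0=M_0$ and $\|g_0\|\le1$. Also, $g_0$ fixes every vector of $E^+$.

Finitely many such balls, say $J$, cover a neighborhood of $\mathcal M$. For small $\theta_0$, one of them contains $H_i$ for at least $j/J$ indices. Choose $G_i=H_i$ for those indices and $G_i=g_0$ for the others. Applying the product to a nonzero vector of the corresponding $E^+$ proves the estimate. □

**THEOREM 5.4.** *Let $\mathcal A$ be regular, and let $\mathcal F$ be a format with $N<N^*(\mathcal A)$ variables. There are constants $w,C>0$ and a stable model in $\mathcal A$,*
$$\dot x=A(t)x+b(t),\qquad x(0)=x_0(p),\qquad p\in P_0=[0,1]^{n_p},$$
*with $A,b$ periodic and piecewise constant and $x_0$ polynomial, such that the following holds. If the first edge of a box $P\subset P_0$ has length $\delta>0$, then every enclosure on $P$ in the format $\mathcal F$ has width greater than $w$ at some time*
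$$t\le n\ln(1/\delta)+C.$$

*Proof.*

*Step 1. Coordinates.* Apply Theorem 3.3 to each block, and list the $k=\sum k_i$ leading coordinates of the blocks first. The resulting matrices combine to give $g=\operatorname{diag}(I_k,B)$ with $\|B\|<1$. Translate the states so that $\bar X$ contains the ball of radius $2R>0$ about the origin.

Restrict $\xi=(U,Y)$ by requiring an entry to vanish whenever its two coordinates come from different blocks. These $\xi$ form a space of dimension $N^*(\mathcal A)-n$, and $T(\xi)$ acts separately on each block. By regularity, $S$ contains $S(\mathcal A_1)\times\dots\times S(\mathcal A_m)$. We can therefore choose $0<\eta\le R/4$ so that
$$T(\xi)g\in S,\qquad gT(\xi)^{-1}\in S,\qquad\|T(\xi)\|\le2\qquad\text{for }|\xi|\le\eta.$$
Let $\mathbb B$ be the ball of radius $\eta$ about zero in the space of pairs $\zeta=(v,\xi)$ with $v\in\mathbb R^n$. Its dimension is $N^*(\mathcal A)$.

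*Step 2. Constants.* Append the endpoints of $P$ to the constants $a$, and define
$$X(a,z)=\{x:|x|\le R,\ (x,p)\in\mathcal F(a,z)\text{ for some }p\in P\}.$$
Let $\mathcal D_\theta=\{\operatorname{diag}(I_k,B'):\|B'\|\le\theta\}$. For $\chi=(a,z_0,z_1,\theta,c,w)$, say that $z$ serves $(v,\xi)\in\mathbb B$ if $\operatorname{diam}X(a,z)\le w$ and there are $D,D'\in\mathcal D_\theta$ such that
$$T(\xi)D\,X(a,z_0)+v\subset X(a,z), \tag{8}$$
$$c\,D'T(\xi)^{-1}\big(X(a,z)-v\big)\subset X(a,z_1). \tag{9}$$
This relation is semialgebraic. Let $\varepsilon$ be given by Lemma 5.1. It does not depend on the values of $\theta$, $c$ and $w$, which we now choose.

By Lemma 5.2 and compactness, there is a $\lambda>1$ such that, whenever $|\xi|,|\xi'|\le\eta$ and $|\xi-\xi'|\ge\varepsilon/2$, one of $M(\xi,\xi')$ and $M(\xi',\xi)$ has spectral radius at least $\lambda$. Let $\mathcal M$ consist of the matrices $\operatorname{diag}(M(\xi,\xi'),0)$, with $|\xi|,|\xi'|\le\eta$, whose spectral radius is at least $\lambda$. Take $\theta_0,c_0,\mu$ from Lemma 5.3.

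Choose $\theta\in(0,1)$ so small that
$$\big\|D'T(\xi)^{-1}T(\xi')D-\operatorname{diag}(M(\xi,\xi'),0)\big\|\le\theta_0 \tag{10}$$
for all $D,D'\in\mathcal D_\theta$ and $|\xi|,|\xi'|\le\eta$. Choose an integer $q\ge1$ with $\|B^q\|\le\theta$, and set
$$\gamma=\tfrac12\ln\mu,\qquad c=e^{-\gamma},\qquad w=\min\{1,R/8,\varepsilon/18\}.$$

*Step 3. The model.* Take an $\varepsilon$-dense set of points $(v_l,\xi_l)$, $l=1,\dots,G$, in $\mathbb B$. During each period, the model performs the four motions
$$x\mapsto T(\xi_l)g^qx,\qquad x\mapsto x+v_l,\qquad x\mapsto x-v_l,\qquad x\mapsto g^qT(\xi_l)^{-1}x$$
for $l=1,\dots,G$ in turn, followed by $x\mapsto cx$. The translations are flows of constant vector fields. The linear maps belong to $S$, so they are produced by piecewise constant matrices in $\mathcal A$. Since $\mathcal A$ is a cone, the speeds can be chosen to make the period equal to $\gamma$.

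The map over one period is $cg_0$, where $g_0=g^{2qG}$. Its norm is $e^{-\gamma}$, so the stability estimate holds. The solution $y(t)$ with $y(0)=0$ is periodic and satisfies $|y(t)|\le R/4$. Set
$$x_0(p)=\beta\,(p_1,p_1^2,\dots,p_1^n),$$
with $\beta>0$ so small that
$$|x(t,p)-y(t)|\le w/8\qquad\text{for all }t\ge0,\ p\in P_0. \tag{11}$$
This is a stable model in $\mathcal A$. It does not depend on $P$ or on the enclosure.

*Step 4. Splicing.* Consider an enclosure on $P$, and write $X(t)=X(a,z(t))$. Suppose that $\operatorname{diam}X(t)\le w$ throughout $[0,j\gamma]$. By (11), $X(t)$ then lies within $2w$ of $y(t)$, and hence in the ball of radius $R/2$. A solution starting in $X(s)$ remains in $X(t)$ as long as it stays in the ball of radius $R$, so it cannot leave that ball. Thus the sets $X(t)$ are forward invariant on $[0,j\gamma]$.

Fix $i\in\{1,\dots,j\}$, and take $z_0=z((i-1)\gamma)$ and $z_1=z(i\gamma)$. In the $i$th period, the value of $z$ at the end of the translation by $+v_l$ serves $(v_l,\xi_l)$. Indeed, (8) and (9) hold with
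$$D=g^{(2l-1)q},\qquad D'=g^{(2(G-l)+1)q}.$$
By Lemma 5.1, some $z$ serves two points $(v,\xi)$ and $(v',\xi')$ at distance greater than $\varepsilon$. The set $X(a,z_0)$ is nonempty and lies in the ball of radius $2w$. Applying (8) to both points gives
$$|v-v'|\le w+4w+4w\le\varepsilon/2.$$
Hence $|\xi-\xi'|\ge\varepsilon/2$. Label the two points so that $M(\xi,\xi')$ has spectral radius at least $\lambda$.

Compose (8) for $(v',\xi')$ with (9) for $(v,\xi)$. It follows that $X(i\gamma)$ contains a translate of $cH_iX((i-1)\gamma)$, where $H_i$ lies within $\theta_0$ of $\mathcal M$ by (10). By invariance, $X(i\gamma)$ also contains $cg_0X((i-1)\gamma)$. Lemma 5.3 now shows that $X(j\gamma)$ contains a translate of $Hx_0(P)$ for a matrix $H$ with
$$\|H\|\ge c_0c^j\mu^j=c_0e^{j\gamma}.$$

*Step 5. Growth.* Choose a unit vector $u$ with $|H^Tu|=\|H\|$. The function $u^THx_0(p)$ is a polynomial in $p_1$ of degree at most $n$, and its vector of nonconstant coefficients has norm $\beta\|H\|$. Lagrange interpolation at $n+1$ equally spaced points shows that its oscillation on any subinterval of $[0,1]$ of length $\delta$ is at least $c_1\delta^n\|H\|$, where $c_1>0$ depends only on $n$ and $\beta$. Therefore
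$$c_0c_1\delta^ne^{j\gamma}\le\operatorname{diam}X(j\gamma)\le w.$$
This is impossible once $j\gamma>n\ln(1/\delta)+\ln(w/(c_0c_1))$. Consequently,
$$\operatorname{diam}X(t)>w\qquad\text{for some }t\le n\ln(1/\delta)+C. \tag{12}$$
The width of the enclosure is at least $\operatorname{diam}X(t)$. □

## 6. Complexity of the Branch-and-bound Algorithm

Consider the problem
$$\min_{p\in P_0}J(p)=\int_0^{t_f}\ell(t,x(t,p))\,dt, \tag{13}$$
where $\ell$ is continuous and $1$-Lipschitz in $x$. A lower bound on a box $P$ is *derived from* an enclosure if it is at most $\inf_{p\in P}\int_0^{t_f}\mathcal U(t,p)\,dt$ for an integrable function $\mathcal U$ satisfying
$$\mathcal U(t,p)\le\ell(t,x)\qquad\text{whenever }p\in P,\ x\in\bar X,\ (x,p)\in\mathcal X(t).$$
The integral relaxation of Singer and Barton (2006) has this form. Convexity of $\mathcal U$ is not needed here. An *$\epsilon$-certificate* is a finite cover of $P_0$ by boxes whose lower bounds are all at least $\min J-\epsilon$. The leaves of a completed branch-and-bound tree with absolute tolerance $\epsilon$ form such a cover.

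**THEOREM 6.1.** *Let $\mathcal A$ be regular.*

*(a) For every stable model in $\mathcal A$, bisection with lower bounds derived from the enclosures (5) solves (13) to tolerance $\epsilon$ with $O(1+(t_f/\epsilon)^{n_p})$ nodes. The implied constant depends only on the class and the model.*

*(b) For every format with fewer than $N^*(\mathcal A)$ variables, there are a stable model in $\mathcal A$, an integrand $\ell$, and constants $\epsilon,c>0$ such that, for every $t_f$, each $\epsilon$-certificate derived from enclosures in that format has at least $ce^{t_f/n}$ boxes.*

*Proof.* (a) On a box of diameter at most $\delta\le\delta_0$, Theorem 4.1 permits $\mathcal U(t,p)=\ell(t,x(t,p^*))-C\delta$. The upper bound $J(p^*)$ and the lower bound then differ by $C\delta t_f$. Bisecting a longest edge until $\delta\le\min\{\delta_0,\epsilon/(Ct_f)\}$ gives the stated count.

(b) Use the model and coordinates of Theorem 5.4, and put
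$$\ell(t,x)=-\max\{0,\ |x-y(t)|-w/8\}.$$
A constant rescaling makes this function $1$-Lipschitz in the original coordinates. By (11), $J$ vanishes identically.

Suppose that the first edge of $P$ has length $\delta$ with $n\ln(1/\delta)+C\le t_f-1$. By (12), there are $t_1\le t_f-1$ and $(x,p)\in\mathcal X(t_1)$ with
$$p\in P,\qquad|x|\le R,\qquad|x-y(t_1)|>w/2.$$
Speeds in $\bar X$ are at most $L$. For a time $w/(8L)$, the solution through this point therefore remains in $\bar X$, remains enclosed, and stays at distance at least $w/4$ from $y$. During that time $\mathcal U(t,p)\le-w/8$, and at all times $\mathcal U(t,p)\le0$. The lower bound on $P$ is thus at most $-w^2/(64L)$.

If $\epsilon<w^2/(64L)$, every box of a certificate has first edge shorter than $e^{-(t_f-1-C)/n}$. Covering $P_0$ requires at least $e^{(t_f-1-C)/n}$ such boxes. □

## 7. Case Studies

### 7.1. SIGN PATTERNS

The directed graph of a sign pattern has an arc from $j$ to $i$ when entry $(i,j)$, $i\ne j$, may be nonzero. Three kinds of strongly connected pattern are exceptional:

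- A pattern is *cooperative* if changing the signs of some states makes all off-diagonal entries nonnegative. This is quasimonotonicity up to sign changes.
- It is *competitive* if such a change makes all off-diagonal entries nonpositive.
- It is a *negative ring* if its undirected graph is a cycle on at least three vertices, the allowed nonzero entries along each edge have a common sign in both directions, and the product of the edge signs is negative.

**THEOREM 7.1.** *For every sign pattern, the least number of variables of a nonexploding format is the sum of the following contributions over its strongly connected components. For a component with $s$ states, the first applicable row is used.*

| Component | Order | Number of variables |
|---|---|---|
| Cooperative | $1$ | $2s$ |
| Negative ring | $2$ | $3s-1$ |
| Competitive | $s-1$ | $s(s+3)/2-1$ |
| Any other | $s$ | $s(s+3)/2$ |

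*Proof.* Ordering the components makes the pattern block lower triangular. Within a component, brackets of the matrix units $E_{ij}$ along directed paths generate all off-diagonal units. Since the diagonal is free, the class is regular. By Theorems 4.1 and 5.4, it suffices to compute the order of each component and to show that the cone is semialgebraic.

Let $\mathcal C\subset\Lambda^k\mathbb R^s$ be proper and invariant. The projection onto any basis wedge is a limit of compounds of positive diagonal matrices, so it preserves $\mathcal C$. Hence $\mathcal C$ is an orthant, generated by one of the two signs of each basis wedge. In particular, it is semialgebraic.

By the Lie product formula, an orthant is invariant exactly when it is preserved by $I+aE_{ij}$ for each allowed off-diagonal value $a\ne0$. Let $x$ be a signed basis wedge that contains $e_j$ but not $e_i$, and let $x[j\to i]$ result from replacing $e_j$ by $e_i$. The condition is
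$$x\in\mathcal C\quad\Longleftrightarrow\quad\operatorname{sign}(a)\,x[j\to i]\in\mathcal C \tag{14}$$
for all such $x$. It is symmetric in $i$ and $j$. When $k<s$, it forces all allowed nonzero values of entries $(i,j)$ and $(j,i)$ to have a common sign.

For $k=1$, condition (14) is cooperativity. For $k=s-1$, the compound of $h$ is $(\det h)h^{-T}$ up to a signed permutation of the basis. A cone therefore exists exactly when the pattern of $-A^T$ is cooperative, that is, when the component is competitive.

Let $2\le k\le s-2$. Suppose that a vertex $o$ of the undirected graph has three neighbors $i,j,l$. Take a generator of $\mathcal C$ that contains $e_i$ and $e_j$ but neither $e_o$ nor $e_l$. Apply (14) along the moves
$$i\to o\to l,\qquad j\to o\to i,\qquad l\to o\to j.$$
Each edge is used twice, so the edge signs cancel. The factors $e_i$ and $e_j$ are exchanged, so the wedge changes sign. This contradicts pointedness. The graph must therefore be a path or a cycle. A path, or a cycle with positive sign product, is cooperative. The only remaining possibility is a negative ring.

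Finally, number a negative ring cyclically, and change signs so that only the edge $\{1,s\}$ is negative. The orthant generated by $e_i\wedge e_j$, $i<j$, satisfies (14): a move reverses the order of the two factors exactly when it uses the negative edge. Since a negative ring is not cooperative, its order is two. Substitution in (1) gives the table. □

### 7.2. EXISTING BOUNDING METHODS

Consider a strongly connected pattern with $n$ states in the last row of the table.

Interval bounds together with affine underestimators and overestimators, the representation of Singer and Barton (2006), use $2n(n_p+2)$ variables when all affine coefficients are counted. If $n>4n_p+5$, Theorem 5.4 gives a stable model on which this representation explodes, however the reference trajectory and linearizations are chosen.

Interval bounds with $r$ redundant states use $2(n+r)$ variables. Suppose that the redundant states are time-independent polynomials of a fixed maximal degree, with coefficients chosen freely for each model. A nonexploding method must then have $r\ge n(n-1)/4$.

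The threshold already exceeds the size of a box for two states. In the oil shale problem of Singer and Barton (2006),
$$\frac{\partial f_1}{\partial x_2}=-(k_3+k_4+k_5)x_1\le0,\qquad\frac{\partial f_2}{\partial x_1}=k_1+k_3x_2\ge0,$$
where the $k_i$ here denote rate constants. This pattern requires five variables, whereas a box has four. The statement concerns the class of models with this pattern, not that particular problem.

In the other direction, negative feedback rings are nonquasimonotone, yet the $3n-1$ equations of Theorem 4.1 suffice for them.

### 7.3. CLASSES CONTAINING A RANK-ONE MATRIX

Stoichiometry restricts a Jacobian more than its signs do. The contribution of one reactant to a reaction that consumes it is a rank-one matrix with nonzero trace. The following standard criterion is therefore useful.

**LEMMA 7.2.** *A class is full if it has no nontrivial common invariant subspace and contains a rank-one matrix with nonzero trace.*

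*Proof.* In a suitable basis, the generated Lie algebra $\mathfrak g$ contains $E_{11}$. The map $A\mapsto[E_{11},A]$ splits $\mathfrak g$ into block diagonal matrices, off-diagonal first columns, and off-diagonal first rows. Let $\mathcal Y$ be the space of columns that occur. Taking brackets shows that the block diagonal part preserves $\mathcal Y$. Hence $\mathbb Re_1+\mathcal Y$ is invariant under $\mathfrak g$, so it equals $\mathbb R^n$. Thus all $E_{i1}$ belong to $\mathfrak g$. The transposed argument gives all $E_{1j}$, and their brackets give the remaining units. □

Since $\nu(n,k)$ is strictly increasing in $k$ for $1\le k\le n$, such a class admits a nonexploding format with $2n$ variables only if its transition matrices preserve a proper cone in $\mathbb R^n$. In other words, it must be quasimonotone with respect to some cone.

## 8. Conclusions

We have determined, for every sign pattern, the least number of variables with which a fixed semialgebraic family of invariant enclosures can bound all stable models without explosion. The same number separates polynomial from exponential worst-case dependence on the horizon in branch-and-bound. Outside three exceptional families of strongly connected patterns, neither natural bounds nor redundant states of bounded degree can reduce the count below that of an ellipsoid. For general regular classes, the lower bound holds without further assumptions, and the matching family is a format whenever the invariant cones can be chosen semialgebraic.

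The lower bound is a worst-case statement. The format is fixed before the model is chosen, the model is time-periodic, and its stiffness may depend on the format. The constants in Theorem 4.1 are large and have not been optimized. It remains open how many variables are needed under a prescribed limit on stiffness, and whether the construction for feedback rings can be made competitive in practice.
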